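# Adaptive estimation of hazard functions without boundedness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an oracle inequality for the estimation of a conditional log-hazard function from right censored data. Neither the hazard nor the sieves have to be bounded, the law of covariates and censoring is arbitrary, and all constants are numerical. The penalty of a sieve is determined by a single $L^2$-covering number, and the Hellinger error has exponential tails. In general no estimator with values in the sieves satisfies such a bound. For each uniformly bounded sieve we also find the smallest possible penalty, up to a factor depending only on the bound. The results strengthen the theorem of Döhler and Rüschendorf on structural risk minimization and remove the logarithmic factors from their rates for splines and nets.

**Keywords:** hazard regression, oracle inequality, Hellinger distance, covering numbers, structural risk minimization

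## 1 Introduction

This paper deals with adaptive estimation of a log-hazard function $\alpha_0$ in a censoring model by means of general sieves $\mathcal F_p$. Its starting point is Theorem 4.1 of Döhler and Rüschendorf (2002), cited below as DR. There $\alpha_0$ and all sieves are bounded by some $M$. The mean integrated square error (MISE) of a penalized likelihood estimator is bounded by an approximation error plus a multiple of
$$M^2\exp(4M+2e^M)\,\frac{\log\mathcal C_n(\mathcal F_p)}{n},$$
where $\mathcal C_n$ is a product of $L^1$-covering numbers at radius $1/n$.

Our main result, Theorem 4.2, gives an estimator whose squared Hellinger error is, for every $\xi>0$ and with probability at least $1-e^{-\xi}$, at most
$$c\,\inf_p\Big(\inf_{\alpha\in\mathcal F_p}H^2(\alpha,\alpha_0)+\frac{D_n(\mathcal F_p)+w_p+\xi}{n}\Big).\tag{1.1}$$
Here $c$ is numerical, the $w_p$ are model weights, and nothing is assumed to be bounded. The complexity $D_n=n\varepsilon^2$ solves the entropy equation $\log N(\varepsilon)\approx n\varepsilon^2$ for a truncated $L^2$-covering number. It never exceeds a multiple of $\log\mathcal C_n$, and no entropy integral has to converge. In the bounded framework of DR, Theorem 4.5 gives a localized penalty together with a matching lower bound for every sieve.

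Rates without logarithmic loss are known under stronger conditions. Comte, Gaïffas, and Guilloux (2011) use special linear sieves, a bounded hazard and a design density bounded from below. Efromovich (2024) obtains sharp constants over smoothness classes. Gaïffas and Guilloux (2009) allow general sieves, but need boundedness and chaining conditions in the supremum norm or with brackets. Baraud and Birgé (2009) and Sart (2021) treat hazards without covariates under a random Hellinger-type loss. For uncensored conditional densities, Bilodeau, Foster, and Roy (2023) attain the rate given by the entropy equation up to logarithms, in Kullback–Leibler risk and for bounded, correctly specified models.

The closest results without boundedness concern the $\rho$-estimators of Baraud, Birgé, and Sart (2017) and Baraud and Birgé (2018). Their conditions refer to the class of densities. In our model the density involves the integral of $e^\alpha$, and this is a real obstacle. Proposition 4.4 exhibits a sieve of pseudo-dimension one on which every estimator with values in the sieve fails. This includes likelihood estimators and $\rho$-estimators.

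Several ideas in the proof come from earlier work. Selection by tests and local entropy go back to Le Cam (1973) and Birgé (see Birgé (2006)), and our selection criterion is that of $\rho$-estimation. Empirical nets built on a separate subsample appear in Rakhlin, Sridharan, and Tsybakov (2017). Section 2 is a variant of Theorem 11.2 in Györfi, Kohler, Krzyżak, and Walk (2002). Our median over subsamples is a real-valued form of the majority votes studied by Larsen (2023) and Aden-Ali, Høgsgaard, Larsen, and Zhivotovskiy (2024). It is closest to work on adversarially robust classification, where Montasser (2026) analyses bagging by leaving one observation out and Hanneke and Shaeiri (2026) vote over all subsets. The passage from leave-one-out bounds to exponential bounds follows Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023).

Section 2 contains the exponential inequality. In section 3 we estimate the hazard up to a constant factor, and in section 4 we refine this estimate and prove the main theorems. Section 5 treats splines and nets.

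We now fix the framework. Let $\mathcal T$ be $[0,1]$ or $[0,\infty)$ and let $\mathcal X$ be any measurable space. Let $\mathcal A$ consist of the measurable $\alpha:\mathcal T\times\mathcal X\to\mathbb R$ with $\int_0^te^{\alpha(u,x)}du<\infty$ for all $(t,x)$. The covariate $X$ and the censoring time $C\in\mathcal T$ have an arbitrary unknown joint law, called the *design*. Given $X$, the survival time $T$ is independent of $C$ and has hazard $\lambda_0=e^{\alpha_0}$, where $\alpha_0\in\mathcal A$. We observe $n\ge4$ independent copies $Z_i$ of $Z=(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Put
$$W=(Y,X),\qquad I(f)=\int_0^Yf(t,X)\,dt,\qquad \nu(f)=E\,\delta f(W)=E\,I(f\lambda_0).$$
A subscript $i$ means evaluation at $Z_i$. The log-likelihood is $\ell(Z,\alpha)=\delta\alpha(W)-I(e^\alpha)$. For bounded functions on $[0,1]\times\mathcal X$ put $\Lambda(\alpha)=E\ell(Z,\alpha)$. The two losses of DR are
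$$\|\alpha-\alpha_0\|_2^2=\nu\big((\alpha-\alpha_0)^2\big),\qquad \Lambda(\alpha_0)-\Lambda(\alpha)=\nu\big(G(\alpha-\alpha_0)\big),\tag{1.2}$$
where $G(y)=e^y-1-y$. The second is the Kullback–Leibler divergence.

Let $P_\alpha$ be the law of $Z$ under the log-hazard $\alpha$ and the given design. We write
$$H^2(\alpha,\alpha')=\tfrac12\int\big(\sqrt{dP_\alpha}-\sqrt{dP_{\alpha'}}\big)^2,\qquad H^2(\alpha)=H^2(\alpha,\alpha_0),$$
and $B(\alpha)=1\wedge I\big((e^{\alpha/2}-e^{\alpha_0/2})^2\big)$.

**Lemma 1.1** *For $\alpha\in\mathcal A$ and measurable $0\le f\le1$,*
$$\tfrac16EB(\alpha)\le H^2(\alpha)\le5\,EB(\alpha),\tag{1.3}$$
$$\nu(f)\le2E[1\wedge I(f\lambda_0)],\tag{1.4}$$
$$\nu\big(1\wedge(\alpha-\alpha_0)^2\big)\le84\,H^2(\alpha).\tag{1.5}$$

**Proof:** Condition on $(X,C)$. Let $\overline F,\overline F_0$ be the survival functions of $\lambda=e^\alpha$ and $\lambda_0$. Put $\rho=(\overline F\,\overline F_0)^{1/2}$ and $a(t)=\int_0^t(\sqrt\lambda-\sqrt{\lambda_0})^2$. Since $-\rho'=\frac12(\lambda+\lambda_0)\rho$, the squared Hellinger distance between the laws censored at $t$ is
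$$h(t)=1-\rho(t)-\int_0^t\sqrt{\lambda\lambda_0}\,\rho=\frac12\int_0^t\rho\,da.$$
Thus $H^2(\alpha)=Eh(C)$ and $(\overline F^{1/2}-\overline F_0^{1/2})^2\le2h$. Let $\sigma=\sup\{t\le C:a(t)\le1\}$ and $\eta=\int_0^\sigma\overline F_0\,da=E(B(\alpha)\mid X,C)$. On $[0,\sigma]$,
$$\overline F_0\le2\rho+2h(\sigma),\qquad \rho\le\tfrac32\overline F_0+h(\sigma).$$
Integration with respect to $da$ gives $\eta\le6h(\sigma)$ and $h(\sigma)\le\frac32\eta$. If $\sigma<C$, then $a(\sigma)=1$, so $\overline F_0(\sigma)\le\eta$ and $h(C)-h(\sigma)\le\rho(\sigma)\le3\eta$. This proves (1.3).

For (1.4) define $\sigma$ and $\eta$ from $a(t)=\int_0^tf\lambda_0$ instead. Then $\int_0^C\overline F_0\,da\le\eta+\overline F_0(\sigma)1_{\{\sigma<C\}}\le2\eta$. Finally (1.5) follows from (1.3), (1.4) and $1\wedge y^2\le7(e^{y/2}-1)^2$. □

## 2 An exponential inequality based on covering at one radius

Let $\tau_L(y)=(-L)\vee(y\wedge L)$ and $\tau=\tau_{10}$. For $\mathcal G\subset\mathcal A$ define
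$$N(\varepsilon,\mathcal G)=\sup_{\beta,Q}N\big(\varepsilon,\{\tau(\alpha-\beta):\alpha\in\mathcal G\},L^2(Q)\big).$$
The supremum of these covering numbers runs over measurable real functions $\beta$ and probability measures $Q$ on $\mathcal T\times\mathcal X$. The complexity of $\mathcal G$ is
$$D_n(\mathcal G)=\min\big\{D\in\{1,2,\dots\}:\ \log N(\sqrt{D/n},\mathcal G)\le D\big\}.\tag{2.1}$$

We fix countably many sieves $\mathcal F_p\subset\mathcal A$ and weights $w_p\ge0$ with $\sum_pe^{-w_p}\le1$. For measurability, each sieve is taken to be countable and is given an enumeration. Put
$$\mathcal F=\bigcup_p\mathcal F_p,\qquad D_p=D_n(\mathcal F_p),\qquad\Delta(\alpha)=\min\{D_p+w_p:\alpha\in\mathcal F_p\}.$$

The letter $c$ denotes numerical constants which may change from line to line. For a random variable $V$ and a number $x\ge0$ we write
$$V\preceq x\quad\text{if}\quad Ee^{V/c}\le e^x\ \text{ for a numerical }c.$$
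A similar notation is used by Grünwald and Mehta (2020). Jensen's inequality gives the following rules.

- The relation $V\preceq x$ is preserved by linear combinations with nonnegative numerical coefficients, and by averages of variables sharing the same $c$.
- $V\preceq cx$ implies $V\preceq x$.
- If $V\preceq V'$ conditionally on a $\sigma$-field for which $V'\ge0$ is measurable, and if $V'\preceq x$, then $V\preceq x$.

Let $S$ be a uniformly distributed subset of $\{1,\dots,j\}$, and put $G_S(a)=\sum_{i\notin S}a_i^2-3\sum_{i\in S}a_i^2$ for $a\in\mathbb R^j$. The Euclidean norm is denoted by $|\cdot|$.

**Lemma 2.1** *For countably many $v_k\in[0,1]^j$ and numbers $\pi_k\ge0$,*
$$E_S\exp\Big(\frac16\sup_{k}\sup_{a\in\mathbb R^j}\big[G_S(a)-12|a-v_k|^2-6\pi_k\big]\Big)\le\sum_ke^{-\pi_k-|v_k|^2/20}.$$

**Proof:** For real $a,v$ we have $a^2\le\frac65v^2+6(a-v)^2$ and $\frac{12}5v^2\le3a^2+12(a-v)^2$. Hence for vectors
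$$\frac16\big[G_S(a)-12|a-v|^2\big]\le\frac15\Big(\sum_{i\notin S}v_i^2-2\sum_{i\in S}v_i^2\Big).$$
For $x\in[0,1]$, $\frac12(e^{x/5}+e^{-2x/5})=e^{-x/10}\cosh(3x/10)\le e^{-x/20}$. Multiply over the coordinates and sum over $k$. □

Call a family of bounded measurable functions $(g_\alpha)_{\alpha\in\mathcal F}$ *contracted* if, for some measurable $\beta$,
$$|g_\alpha-g_{\alpha'}|\le|\tau(\alpha-\beta)-\tau(\alpha'-\beta)|\quad\text{for all }\alpha,\alpha'\in\mathcal F.$$

**Theorem 2.2 (maximal inequality)** *Let $(g_\alpha)$ be contracted and $j\le n$.*

*a) Let $\mu_1,\dots,\mu_j$ be fixed measures with $\sum_i\mu_i(1)\le4n$, and let $h_i(\alpha)=1\wedge\mu_i(g_\alpha^2)$. Then*
$$E_S\exp\Big(\frac16\sup_{\alpha\in\mathcal F}\Big[\sum_{i\notin S}h_i(\alpha)-3\sum_{i\in S}h_i(\alpha)-200\Delta(\alpha)\Big]\Big)\le1.\tag{2.2}$$

*b) Let $\mu_Z(f)$ be $\delta f(W)$, or $\theta I(f\lambda_0)$ with $0<\theta\le1$, and let $h_\alpha(Z)=1\wedge\mu_Z(g_\alpha^2)$. There is a variable $\Xi\ge0$ with $\Xi\preceq1$ such that for all $\alpha\in\mathcal F$*
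$$\begin{aligned}jEh_\alpha&\le3\sum_{i\le j}h_\alpha(Z_i)+400\Delta(\alpha)+\Xi,\\ \sum_{i\le j}h_\alpha(Z_i)&\le3jEh_\alpha+400\Delta(\alpha)+\Xi.\end{aligned}\tag{2.3}$$

**Proof:** a) The vectors $a(\alpha)=(\sqrt{h_i(\alpha)})_i$ satisfy $|a(\alpha)-a(\alpha')|^2\le\sum_i\mu_i((g_\alpha-g_{\alpha'})^2)$. Apply (2.1) with $Q$ proportional to $\sum_i\mu_i$. This splits $\mathcal F_p$ into at most $e^{D_p}$ cells, on each of which $|a(\alpha)-a(\alpha')|^2\le16D_p$. Take one vector from each cell, give it the weight $D_p+w_p$, and use Lemma 2.1.

b) Let $V$ be the smallest real number that can stand for $\Xi$ in one given line of (2.3). With an independent copy $(Z_i')$ of the sample, Jensen's inequality gives for either line
$$Ee^{V/12}\le E\exp\Big(\frac1{12}\sup_\alpha\Big[\sum_{i\le j}\big(h_\alpha(Z_i')-3h_\alpha(Z_i)\big)-400\Delta(\alpha)\Big]\Big).$$
Exchange $Z_i$ and $Z_i'$ for $i\in S$. The bracket becomes the sum of two brackets as in (2.2), one for $(Z',S)$ and one for $(Z,S^c)$. By the Cauchy–Schwarz inequality, $Ee^{V/12}$ is at most the expectation of the left side of (2.2) with $\mu_i=\mu_{Z_i}$.

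The variable $I(\lambda_0)$ is stochastically dominated by a standard exponential variable. So $\sum_i\mu_{Z_i}(1)>4n$ has probability at most $2^ne^{-2n}\le e^{-n}$. On that event the supremum in (2.2) is at most $n$, and off it a) applies. Hence $Ee^{V/12}\le2$. Let $\Xi$ be the maximum of $0$ and the two variables $V$. □

**Remark 2.3 (size of the complexity)**

a) *$D_n(\mathcal G)\le c\log\mathcal C_n(\mathcal G)$.* By (3.1) of DR, the integer $J=\mathcal C_n(\mathcal G)$ is at least $6N(1/n,\mathcal G,L^1(Q'))$ for every empirical measure $Q'$ on $2n$ points. Let $D=\lceil3200\log J\rceil$. Suppose that $J$ functions $f_k=\tau(\alpha_k-\beta)$ satisfy $Q((f_k-f_l)^2)>D/n$ for $k\ne l$, and draw $2n$ points from $Q$. The sum of $|f_k-f_l|/20$ over these points has summands in $[0,1]$ and mean larger than $D/200$. By Chernoff's bound it is at most $D/400$ with probability at most $e^{-D/1600}\le J^{-2}$. Hence some $Q'$ satisfies $Q'|\alpha_k-\alpha_l|>D/(40n)>2/n$ for all $k\ne l$, a contradiction. Thus $N(\sqrt{D/n},\mathcal G)\le J\le e^D$.

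b) *If $\mathcal G$ has pseudo-dimension at most $d$, where $1\le d\le n$, then $D_n(\mathcal G)\le cd\log(en/d)$.* Shifts and truncation do not increase the pseudo-dimension. A $[0,1]$-valued class of pseudo-dimension $d$ has $L^1$-covering numbers at most $e(d+1)(2e/\varepsilon)^d$ (Haussler (1995)). Hence $N(\varepsilon,\mathcal G)\le e(d+1)(800e/\varepsilon^2)^d$ for $\varepsilon\le20$. No envelope is needed.

c) *If $\sup_Q\log N(\varepsilon,\mathcal G,L^2(Q))\le A\varepsilon^{-v}$ for all $\varepsilon>0$, then $D_n(\mathcal G)\le1+A^{2/(2+v)}n^{v/(2+v)}$.* This holds for every $v>0$, because $\tau$ is a contraction.

## 3 Error bounds for a preliminary estimator

We use the following selection rule twice. Let $U$ be a bounded antisymmetric function on pairs from an enumerated countable set, and let $\mathrm{pen}\ge0$. Put
$$\Upsilon(\alpha)=\mathrm{pen}(\alpha)+\sup_{\alpha'}\big(U(\alpha,\alpha')-\mathrm{pen}(\alpha')\big).$$
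The *winner* $\widehat\alpha$ is the first element with $\Upsilon(\widehat\alpha)\le\inf\Upsilon+1$.

**Lemma 3.1** *Let $K\ge0$, and suppose that $U(\bar\alpha,\alpha)\le\zeta-K(\alpha)+\frac12\mathrm{pen}(\alpha)$ for all $\alpha$. Then*
$$K(\widehat\alpha)+\tfrac12\mathrm{pen}(\widehat\alpha)\le2\zeta+2\,\mathrm{pen}(\bar\alpha)+1.$$

**Proof:** We have $\Upsilon(\bar\alpha)\le\mathrm{pen}(\bar\alpha)+\zeta$. Taking $\alpha'=\bar\alpha$ and using antisymmetry gives $\Upsilon(\widehat\alpha)\ge K(\widehat\alpha)+\frac12\mathrm{pen}(\widehat\alpha)-\zeta-\mathrm{pen}(\bar\alpha)$. □

Our first test compares two hazards only where their ratio is large. It therefore needs to know expected counts only up to constant factors, which is what Theorem 2.2 provides. Let $\varphi(y)=(1\wedge(y-8)_+)^2$ and
$$v(Z;\alpha,\alpha')=\delta\,\varphi(\alpha'-\alpha)(W)-20\Big[1\wedge e^{-7}I\big(\varphi(\alpha'-\alpha)e^{\alpha'}\big)\Big].$$
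For $S\subset\{1,\dots,n\}$ let $\widehat\alpha_S$ be the winner in $\mathcal F$ for
$$U_S(\alpha,\alpha')=\sum_{i\in S}\big(v(Z_i;\alpha,\alpha')-v(Z_i;\alpha',\alpha)\big),\qquad\mathrm{pen}=10^5\Delta.$$
With $m=\lfloor n/4\rfloor$ and pointwise lower medians, the preliminary estimator $\widehat\beta$ is defined by
$$\beta_j=\operatorname{med}\big(\widehat\alpha_S:S\subset\{1,\dots,j\}\big),\qquad\widehat\beta=\operatorname{med}(\beta_m,\dots,\beta_{2m-1}).\tag{3.1}$$
These functions belong to $\mathcal A$, and $\beta_j$ is symmetric in $Z_1,\dots,Z_j$.

For the analysis fix $\bar\alpha\in\mathcal F$ and put
$$R=nH^2(\bar\alpha)+\Delta(\bar\alpha),\qquad\bar\lambda=e^{\bar\alpha},\qquad b=\big(\sqrt{\bar\lambda}-\sqrt{\lambda_0}\big)^2,\qquad B=1\wedge I(b).$$
Then $R\ge1$ and
$$\bar\lambda\le2\lambda_0+2b,\qquad\lambda_0\le2\bar\lambda+2b.\tag{3.2}$$
Also $\sum_{i\le n}B_i\preceq R$, since $Ee^B\le e^{2EB}\le e^{12H^2(\bar\alpha)}$ by (1.3). For $\alpha\in\mathcal F$ write $\varphi^\pm=\varphi(\pm(\alpha-\bar\alpha))$ and
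$$O^+(\alpha)=1\wedge e^{-7}I(\varphi^+e^\alpha),\qquad O^-(\alpha)=1\wedge I(\varphi^-\lambda_0).$$

**Lemma 3.2** *For every fixed $S$,*
$$V_S:=\sum_{i\in S}\big(O_i^+(\widehat\alpha_S)+O_i^-(\widehat\alpha_S)\big)+\Delta(\widehat\alpha_S)\preceq R.$$

**Proof:** Sums run over $S$, and $j=|S|$. The families $\sqrt{\varphi^\pm}$ are contracted. We apply Theorem 2.2 b) five times, let $\Xi\preceq1$ be the sum of the five resulting variables, and put $\epsilon=400\Delta(\alpha)+\Xi$.

Where $\varphi^+>0$ we have $2\bar\lambda\le e^{-7}e^\alpha$. So (3.2) gives $1\wedge I(\varphi^+\lambda_0)\le O^++2B$. Together with (1.4) this yields
$$\sum\delta_i\varphi^+(W_i)\le3j\nu(\varphi^+)+\epsilon\le18\sum\big[1\wedge I_i(\varphi^+\lambda_0)\big]+7\epsilon\le18\sum O_i^++36\sum B_i+7\epsilon.$$
Next, by (3.2) and by (2.3) with $\theta=2e^{-7}$,
$$\sum\big[1\wedge e^{-7}I_i(\varphi^-\bar\lambda)\big]\le6e^{-7}j\nu(\varphi^-)+\sum B_i+\epsilon.$$
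Finally,
$$j\nu(\varphi^-)\le3\sum\delta_i\varphi^-(W_i)+\epsilon,\qquad\sum O_i^-\le3j\nu(\varphi^-)+\epsilon.$$
Since $120e^{-7}<1/6$, these inequalities combine to
$$U_S(\bar\alpha,\alpha)\le-\frac1{18}\sum(O_i^++O_i^-)+56\sum B_i+28\epsilon\quad\text{for all }\alpha\in\mathcal F.$$
As $28\cdot400\le10^5/2$, Lemma 3.1 applies with $\zeta=56\sum B_i+28\Xi\preceq R$. □

The lemma says nothing about large values of $\widehat\alpha_S$ at new covariates. The medians remove them. Put
$$q^+(\beta)=e^\beta1_{\{\beta\ge\bar\alpha+10\}},\qquad q^-(\beta)=\lambda_01_{\{\beta\le\bar\alpha-10\}},\qquad r^\pm(\beta,Z)=1\wedge I(q^\pm(\beta)).$$
Let $r^\pm(\beta)$ be the expectation of $r^\pm(\beta,Z)$ for fixed $\beta$.

**Theorem 3.3** $\ n\,r^+(\widehat\beta)+n\,r^-(\widehat\beta)\preceq R.$

**Proof:** We treat $r^+$ first. The measure
$$\mu_{\beta,Z}(f)=\frac{I(f\,q^+(\beta))}{1\vee I(q^+(\beta))}$$
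has total mass $r^+(\beta,Z)$.

*Step 1: leaving one observation out.* Let $m<j\le2m$. Let $\beta^{(i)}$ be the median of the $\widehat\alpha_S$ with $S\subset\{1,\dots,j\}\setminus\{i\}$. We show that
$$A_j:=\sum_{i\le j}r^+(\beta^{(i)},Z_i)\preceq R.\tag{3.3}$$
Condition on the data and put
$$\beta^*=\max_i\beta^{(i)},\qquad\mu_i=\mu_{\beta^*,Z_i},\qquad g_\alpha=1\wedge(\alpha-\beta^*+1)_+,\qquad h_i(\alpha)=\mu_i(g_\alpha^2).$$
These objects do not depend on $S$, and $(g_\alpha)$ is contracted. Since $q^+$ is nondecreasing in $\beta$, $A_j\le\sum_i\mu_i(1)$.

At each point of $\mathcal T\times\mathcal X$, $\beta^*$ equals some $\beta^{(i)}$. So at that point $\widehat\alpha_S\ge\beta^*$ for at least a quarter of all $S\subset\{1,\dots,j\}$. Therefore $E_Sh_i(\widehat\alpha_S)\ge\mu_i(1)/4$ for every $i$.

Where $g_\alpha q^+(\beta^*)>0$ we have $\alpha>\beta^*-1\ge\bar\alpha+9$, so $\varphi^+=1$ and $q^+(\beta^*)\le e^{\alpha+1}$. Hence $h_i(\alpha)\le e^8O_i^+(\alpha)$. Now (2.2) and Jensen's inequality give
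$$\frac{A_j}4\le E_S\sum_{i\le j}h_i(\widehat\alpha_S)\le E_S\Big[4\sum_{i\in S}h_i(\widehat\alpha_S)+200\Delta(\widehat\alpha_S)\Big]\le c\,E_SV_S.$$
Lemma 3.2 yields (3.3).

*Step 2: two martingale bounds.* Let $y_j\in[0,1]$ be adapted to a filtration, and let $\bar y_j$ be its conditional mean given the preceding $\sigma$-field. From $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$ we get
$$E\exp\Big(\sum y_j-2\sum\bar y_j\Big)\le1,\qquad E\exp\Big(\frac12\sum\bar y_j-\sum y_j\Big)\le1.\tag{3.4}$$
Take $y_j=r^+(\beta_{j-1},Z_j)$ for $m<j\le2m$. Let $\mathcal E_j$ be the $\sigma$-field of events invariant under permutations of the first $j$ observations. These $\sigma$-fields decrease in $j$, the variable $y_j$ is $\mathcal E_{j-1}$-measurable, and $E(y_j\mid\mathcal E_j)=A_j/j$. The first bound in (3.4), applied in reverse order, and (3.3) give $\sum y_j\preceq R$. The second bound, applied to the natural filtration, then gives
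$$\sum_{j=m}^{2m-1}r^+(\beta_j)\preceq R.$$

*Step 3: the outer median.* By monotonicity of $q^+$ we have $r^+(\beta_j,z)\ge\mu_{\widehat\beta,z}(\{\beta_j\ge\widehat\beta\})$ for every $z$. Each point lies in at least $m/2$ of these $m$ sets. Hence $\frac m2r^+(\widehat\beta)\le\sum_jr^+(\beta_j)$, and $n\le7m$ gives the bound for $r^+$.

For $r^-$ replace $q^+$ by $q^-$, which is nonincreasing in $\beta$. In Step 1 take $\beta^*=\min_i\beta^{(i)}$ and $g_\alpha=1\wedge(\beta^*-\alpha+1)_+$. Where $g_\alpha q^-(\beta^*)>0$ we have $\varphi^-=1$, so $h_i\le O_i^-$. In Step 3 use the sets $\{\beta_j\le\widehat\beta\}$. The rest is unchanged. □

## 4 Structural risk minimization by tests

The second selection is a $\rho$-estimator. Given a countable family of candidates $\gamma\in\mathcal A$ with weights $\pi(\gamma)\ge1$, and $m$ observations, let $\widehat\gamma$ be the winner for
$$U(\gamma,\gamma')=\sum_{i}\tanh\frac{\ell(Z_i,\gamma')-\ell(Z_i,\gamma)}4,\qquad\mathrm{pen}=48\pi.\tag{4.1}$$

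**Lemma 4.1** *Let $\Gamma=\sum_\gamma\exp(-\pi(\gamma)-mH^2(\gamma)/256)$. For every candidate $\bar\gamma$,*
$$mH^2(\widehat\gamma)\preceq mH^2(\bar\gamma)+\pi(\bar\gamma)+\log(1\vee\Gamma).$$

**Proof:** A summand of (4.1) equals $u=\psi(\sqrt{dP_{\gamma'}/dP_\gamma})$ with $\psi(x)=(x-1)/(x+1)$. By Baraud and Birgé (2018, Proposition 3),
$$Eu\le4H^2(\gamma)-\tfrac38H^2(\gamma'),\qquad Eu^2\le3\sqrt2\,\big(H^2(\gamma)+H^2(\gamma')\big).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $Ee^{u/24}\le\exp(H^2(\gamma)-H^2(\gamma')/128)$. Hence
$$\zeta=\sup_\gamma\Big[U(\bar\gamma,\gamma)+\frac{24}{256}mH^2(\gamma)-24\pi(\gamma)\Big]$$
satisfies $Ee^{\zeta/24}\le\Gamma e^{mH^2(\bar\gamma)}$. Apply Lemma 3.1. □

The estimator $\alpha_n^*$ is constructed in three steps, again with $m=\lfloor n/4\rfloor$.

1. Compute $\widehat\beta$ from $Z_1,\dots,Z_{2m}$ by (3.1).
2. For each $p$ run through the functions $f=\tau(\alpha-\widehat\beta)$, $\alpha\in\mathcal F_p$. Keep $f$ if $\sum_{2m<i\le3m}\delta_i(f-f')^2(W_i)>4D_p$ for every $f'$ kept before. By (2.1) the resulting set $\mathcal N_p$ has at most $e^{D_p}$ elements.
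3. Let $\alpha_n^*$ be the winner for (4.1), based on $Z_{3m+1},\dots,Z_{4m}$, among the candidates $\widehat\beta+f$, $f\in\mathcal N_p$, with weights $D_p+w_p$.

The construction uses only the data, the sieves and the weights.

**Theorem 4.2 (oracle inequality)** *There is a numerical constant $c$ such that, for every design, every $\alpha_0\in\mathcal A$ and*
$$R_n=\inf_p\Big(\inf_{\alpha\in\mathcal F_p}H^2(\alpha)+\frac{D_n(\mathcal F_p)+w_p}n\Big),$$
*we have*
$$EH^2(\alpha_n^*)\le cR_n,\qquad P\Big(H^2(\alpha_n^*)>c\Big(R_n+\frac\xi n\Big)\Big)\le e^{-\xi}\quad\text{for all }\xi>0.\tag{4.2}$$

**Proof:** Fix $\bar\alpha\in\mathcal F$ and $p$ with $\bar\alpha\in\mathcal F_p$ and $\Delta(\bar\alpha)=D_p+w_p$. We use the notation of section 3. Put $\bar f=\tau(\bar\alpha-\widehat\beta)$. Let $f$ be the first element of $\mathcal N_p$ with $\sum_{2m<i\le3m}\delta_i(f-\bar f)^2(W_i)\le4D_p$.

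Given $\widehat\beta$, the family $g_\alpha=(\tau(\alpha-\widehat\beta)-\bar f)/20$ is contracted and bounded by $1$. Since $\Delta\le\Delta(\bar\alpha)$ on $\mathcal F_p$, Theorem 2.2 b) gives
$$m\,\nu\big((f-\bar f)^2\big)\preceq R.\tag{4.3}$$

We claim that the candidate $\bar\gamma=\widehat\beta+f$ satisfies
$$\big(e^{\bar\gamma/2}-\sqrt{\lambda_0}\big)^2\le c\,\big[\lambda_0(f-\bar f)^2+b+q^+(\widehat\beta)+q^-(\widehat\beta)\big].\tag{4.4}$$
In each of three cases this follows from (3.2).

- Where $|\widehat\beta-\bar\alpha|<10$ we have $\bar\gamma-\bar\alpha=f-\bar f\in[-20,20]$. The left side is at most $c\bar\lambda(f-\bar f)^2+2b$.
- Where $\widehat\beta\ge\bar\alpha+10$, it is at most $e^{\bar\gamma}+\lambda_0\le ce^{\widehat\beta}+2b$.
- Where $\widehat\beta\le\bar\alpha-10$, it is at most $\bar\lambda+\lambda_0\le3\lambda_0+2b$.

Apply $E[1\wedge I(\cdot)]$ to (4.4), with $\widehat\beta$ and $f$ held fixed. By (1.3),
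$$H^2(\bar\gamma)\le c\,\big[\nu((f-\bar f)^2)+H^2(\bar\alpha)+r^+(\widehat\beta)+r^-(\widehat\beta)\big].$$
So $nH^2(\bar\gamma)\preceq R$ by (4.3) and Theorem 3.3.

Now use Lemma 4.1 conditionally on $Z_1,\dots,Z_{3m}$. Here $\Gamma\le1$ and $\pi(\bar\gamma)=\Delta(\bar\alpha)$, so $nH^2(\alpha_n^*)\preceq R$. The constant does not depend on $\bar\alpha$. Taking the infimum over $\bar\alpha$ gives $E\exp(nH^2(\alpha_n^*)/c)\le e^{nR_n}$. The inequalities of Jensen and Markov yield (4.2). □

**Corollary 4.3** *Let $\mathcal T=[0,1]$, and let $\alpha_0$ and the sieves be bounded by $M\ge1$. Then*
$$E\|\tau_M(\alpha_n^*)-\alpha_0\|_2^2\le c\,\inf_p\Big(e^{2M}\inf_{\alpha\in\mathcal F_p}\|\alpha-\alpha_0\|_2^2+M^2\,\frac{D_n(\mathcal F_p)+w_p}n\Big).\tag{4.5}$$

**Proof:** By (1.5) the loss is at most $336M^2H^2(\alpha_n^*)$. For $\alpha\in\mathcal F_p$ we have $2H^2(\alpha)\le\nu(G(\alpha-\alpha_0))\le e^{2M}(2M)^{-2}\|\alpha-\alpha_0\|_2^2$, because $G(y)/y^2$ is increasing. □

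For a finite family of sieves let $w_p$ be the logarithm of their number. By Remark 2.3 a), (4.5) is then at least as strong as the MISE bound (4.7) of DR, up to a numerical factor. The doubly exponential constant has become $M^2$.

The next result shows that the estimator has to leave the sieves. Its construction resembles the one used by Montasser, Hanneke, and Srebro (2019) for robust classification.

**Proposition 4.4** *For every $n$ there is a finite sieve $\mathcal G$ of pseudo-dimension one with the following property. For every estimator $\widetilde\alpha$ with values in $\mathcal G$ there are $\alpha_0\in\mathcal G$ and a design such that $EH^2(\widetilde\alpha)\ge1/100$.*

On this sieve Theorem 4.2 and Remark 2.3 b) give $EH^2(\alpha_n^*)\le c(\log n)/n$.

**Proof:** Let $\mathcal X=\{1,\dots,4n\}$. Assign disjoint intervals $J_A\subset[0,1]$ of a common length $l>0$ to the subsets $A\subset\mathcal X$ of size $2n$. Put $\alpha_A(t,x)=\kappa1_{\{t\in J_A,\,x\notin A\}}$, where $\kappa>0$ and $(e^{\kappa/2}-1)^2l\ge1$. These nonnegative functions have disjoint supports, so their pseudo-dimension is one.

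Let $\alpha_0=\alpha_A$, let $C=1$, and let $X$ be uniform on $A$. The hazard then equals $1$ at every observable covariate. Since $B(\alpha_{A'})=1$ on $\{X\notin A',\,Y=1\}$, (1.3) gives $H^2(\alpha_{A'})\ge|A\setminus A'|/(12en)$.

Now draw $A$ uniformly. Given data containing $k\le n$ distinct covariates, each unobserved point belongs to $A$ with probability $(2n-k)/(4n-k)\ge1/3$. The complement of the estimated set $A'$ contains at least $n$ unobserved points. Hence the average risk is at least $1/(36e)>1/100$. □

In the bounded framework the best penalty can be identified. Let $\mathcal T=[0,1]$. Let $\mathcal Q$ consist of the measures $Q(f)=E\int_0^Cf(t,X)\,dt$ belonging to all designs. It is closed under multiplication by $\theta\in(0,1]$, since mass can be moved to $C=0$. Define
$$d_n(\mathcal G)=\sup\Big\{n\min_{k\ne l}Q\big((\alpha_k-\alpha_l)^2\big):\ n\max_{k,l}Q\big((\alpha_k-\alpha_l)^2\big)\le\log J\Big\},\tag{4.6}$$
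where the supremum runs over $Q\in\mathcal Q$, $J\ge2$ and $\alpha_1,\dots,\alpha_J\in\mathcal G$. Constants $c_M$ depend only on $M$.

**Theorem 4.5 (optimal penalty for bounded sieves)** *Let $M\ge1$ be given.*

*a) If the sieves are bounded by $M$, there is an estimator such that (4.2) holds for all designs and all $\|\alpha_0\|_\infty\le M$, with $c_M$ in place of $c$ and $d_n(\mathcal F_p)+1$ in place of $D_n(\mathcal F_p)$.*

*b) For every countable class $\mathcal G$ bounded by $M$,*
$$\frac{d_n(\mathcal G)}{c_M\,n}\le\inf_{\widetilde\alpha}\ \sup_{\alpha_0\in\mathcal G,\ \mathrm{designs}}EH^2(\widetilde\alpha)\le c_M\frac{d_n(\mathcal G)+1}n.$$

**Proof:** a) In this proof $m=\lfloor n/2\rfloor$ and $D_p=d_n(\mathcal F_p)+1$, the function $\Delta$ is redefined accordingly, and the constant in $\preceq$ may depend on $M$. Put
$$h_\alpha=\frac{I((\alpha-\alpha_0)^2)}{4M^2}\in[0,1],\qquad|f|_m^2=\frac1{4M^2}\sum_{i\le m}I_i(f^2).$$
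By (1.3) and (1.5), $Eh_\alpha$ and $H^2(\alpha)$ agree up to a factor $c_M$. For $\theta\in(0,1]$ there is $Q\in\mathcal Q$ with $\theta|f|_m^2=nQ(f^2)$ for all $f$.

Form $\mathcal N_p(\theta)$ by running through $\mathcal F_p$ and keeping $\alpha$ if $\theta|\alpha-\gamma|_m^2\ge D_p$ for every $\gamma$ kept before. By (4.6), among any $J\ge2$ of its elements there are two with $\theta|\gamma-\gamma'|_m^2>\log J$. So the set is finite, and its $J$-th nearest element to $\alpha_0$ satisfies $4\theta|\gamma-\alpha_0|_m^2\ge\log J$. Consequently
$$\sum_{\gamma\in\mathcal N_p(\theta)}\exp\big(-8\theta|\gamma-\alpha_0|_m^2\big)\le\sum_{J\ge1}J^{-2}\le2.\tag{4.7}$$

Apply Lemma 2.1 to the vectors $(\sqrt{h_\gamma(Z_i)})_{i\le m}$, $\gamma\in\mathcal N_p(1/160)$, with weights $w_p$. Its right side is at most $2$ by (4.7). The vector of any $\alpha\in\mathcal F_p$ lies within squared distance $160D_p$ of one of these vectors. The symmetrization in the proof of Theorem 2.2 b) therefore gives $\Xi\ge0$ with $\Xi\preceq1$ such that for all $\alpha\in\mathcal F$
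$$\begin{aligned}mEh_\alpha&\le3|\alpha-\alpha_0|_m^2+4000\Delta(\alpha)+\Xi,\\ |\alpha-\alpha_0|_m^2&\le3mEh_\alpha+4000\Delta(\alpha)+\Xi.\end{aligned}\tag{4.8}$$

Choose $\theta=\theta(M)\le1/32000$ so small that $24\theta Eh_\alpha\le H^2(\alpha)/256$ always holds. The estimator is the winner for (4.1), based on $Z_{m+1},\dots,Z_{2m}$, among the elements of the sets $\mathcal N_p(\theta)$ with weights $2(D_p+w_p)$. For $\gamma\in\mathcal N_p(\theta)$, (4.8) gives
$$8\theta|\gamma-\alpha_0|_m^2\le mH^2(\gamma)/256+D_p+w_p+\Xi.$$
Hence $\Gamma\le2e^\Xi$ by (4.7).

Each $\bar\alpha\in\mathcal F_p$ has a neighbour $\bar\gamma\in\mathcal N_p(\theta)$ with $|\bar\gamma-\bar\alpha|_m^2\le D_p/\theta$. Using both lines of (4.8) we get $mH^2(\bar\gamma)\le c_M(mH^2(\bar\alpha)+D_p+w_p+\Xi)$. Lemma 4.1 completes the proof as in Theorem 4.2.

b) The upper bound follows from a). For the lower bound take $Q,\alpha_1,\dots,\alpha_J$ admissible in (4.6), and use a design with measure $\theta Q$. Under each $\alpha_k$ the density of $\nu$ with respect to $\theta Q$ lies between $\exp(-M-e^M)$ and $e^M$. By (1.2), a sufficiently small $\theta=\theta(M)$ makes all Kullback–Leibler divergences between the laws $P_{\alpha_k}^n$ at most $\frac12\log J$. Under this condition every test among $J\ge2$ hypotheses has maximal error probability at least $0.15$ (Birgé (2005)). By (1.5), $H^2(\alpha_k,\alpha_l)\ge Q((\alpha_k-\alpha_l)^2)/c_M$. Testing by the $\alpha_k$ nearest to $\widetilde\alpha$ shows that the maximal risk is at least $\min_{k\ne l}Q((\alpha_k-\alpha_l)^2)/c_M$. Take the supremum in (4.6). □

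## 5 Adaptive rates for the conditional log-hazard function

We return to the losses (1.2), with $\mathcal T=[0,1]$ and bounded $\alpha_0$. The bound is unknown, so the truncation level is chosen from the data. For a fixed $\beta\in\mathcal A$ let $\widehat L$ be the first maximizer of $\sum_{i\le n}\ell(Z_i,\tau_L(\beta))-3L$ over $L=1,2,\dots$. It exists because the sum is at most $\sum_i|\beta(W_i)|$.

**Proposition 5.1** *If $\|\alpha_0\|_\infty\le M$, both losses (1.2) of $\tau_{\widehat L}(\beta)$ have expectation at most $c_M(H^2(\beta)+1/n)$.*

**Proof:** We may take $M$ to be a positive integer. Write $\alpha_L=\tau_L(\beta)$ for $L\ge1$.

Let $L\ge M$. By (1.5) both losses of $\alpha_L$ are at most $84e^{2L}H^2(\beta)$. Put $\alpha'=\alpha_0+\alpha_L-\alpha_M$. Since $(e^{\alpha_M}-\lambda_0)(e^{\alpha_L-\alpha_M}-1)\ge0$,
$$\ell(Z,\alpha_L)-\ell(Z,\alpha_M)\le\ell(Z,\alpha')-\ell(Z,\alpha_0).$$
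The exponential of the right side has mean one. Hence $P(\widehat L=L)\le e^{-3(L-M)}$, and these levels together contribute at most $c_MH^2(\beta)$.

Let $L<M$ and $k_L=\Lambda(\alpha_0)-\Lambda(\alpha_L)$. Both losses of $\alpha_L$ are at most $c_Mk_L$, so only the case $k_L>2k_M+12M/n$ needs attention. Then $\widehat L=L$ forces $\sum_i(\ell(Z_i,\alpha_L)-\ell(Z_i,\alpha_M))$ to exceed its mean by at least $nk_L/4$. Its variance is at most $c_Mn\|\alpha_L-\alpha_M\|_2^2\le c_Mnk_L$. Chebyshev's inequality gives $k_LP(\widehat L=L)\le c_M/n$. □

Let $\widetilde\alpha_n$ be obtained by computing the estimator of Theorem 4.2 on one half of the sample and $\widehat L$ on the other half. Both of its risks are at most $c_MR_{\lfloor n/2\rfloor}$, and $M$ is not used in its construction.

### 5.1 Tensor product splines

Let $\mathcal X=[0,1]^k$, and let $\Sigma(s,L)$ be the Hölder ball of smoothness $s$ and radius $L$ on $[0,1]^{k+1}$. Let $V_{j,q}$ be the space of tensor product splines of degree $q$ and mesh $2^{-j}$. These spaces are nested in $j$ and have dimension $(2^j+q)^{k+1}$.

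Let $\mathcal F(u,q,A)$ consist of the finite sums $\sum_{j\ge0}v_j$, where $v_j\in V_{j,q}$ has rational B-spline coefficients and $\|v_j\|_\infty\le A2^{-ju}$. We use these sieves for $u=l/\lceil\log n\rceil$ and positive integers $l,q,A$, with weights $2\log(8lqA)$.

**Theorem 5.2 (unknown smoothness and radius)** *For all $s>0$ and $L>0$, uniformly over $\alpha_0\in\Sigma(s,L)$ and over all designs,*
$$E\|\widetilde\alpha_n-\alpha_0\|_2^2+E|\Lambda(\widetilde\alpha_n)-\Lambda(\alpha_0)|=O\big(n^{-2s/(2s+k+1)}\big).$$

**Proof:** For $q=\lceil s\rceil$ the uniform distance from $\alpha_0$ to $V_{j,q}$ is $O(2^{-js})$, uniformly over $\Sigma(s,L)$ (Schumaker (1981, chapter 12)). Taking differences of successive approximants shows that $\alpha_0$ lies in the uniform closure of $\mathcal F(u,q,A)$ for some $A=A(s,L,k)$ and all $u\le s$. For these sieves the approximation error vanishes.

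Fix $J$. For $j\le J$ cover the set of admissible $v_j$ by uniform balls of radius $A2^{-Ju-(J-j)}$, and discard the terms with $j>J$. This covers $\mathcal F(u,q,A)$ at radius $A2^{-Ju}(2+(2^u-1)^{-1})$. By the volume bound, the logarithm of the number of balls is at most
$$\sum_{j\le J}(2^j+q)^{k+1}\log\big(3\cdot2^{(u+1)(J-j)}\big)=O\big(2^{J(k+1)}\big).$$
The choice $2^J\asymp n^{1/(2u+k+1)}$ gives $D_n=O(n^{(k+1)/(2u+k+1)})$, uniformly in $u\in[s/2,s]$. Let $u$ be the largest grid point not exceeding $s$. Replacing $u$ by $s$ changes this bound by a bounded factor, and the weight is $O(\log\log n)$. □

This is the minimax rate (Kooperberg, Stone, and Truong (1995); see (5.10) in DR). Theorem 5.3 of DR has the additional factor $(\log n)^{1+2s/(2s+k+1)}$ and assumes $s\ge1$.

### 5.2 Net sieves

Let $\mathcal F_0=\{f_\vartheta:\vartheta\in\Theta\}$ be a jointly measurable family bounded by $1$. Assume that it has a countable subset which is dense in every $L^2(Q)$, and that for some $D>1$
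$$\sup_QN(\varepsilon,\mathcal F_0,L^2(Q))=O\big(\varepsilon^{-2(D-1)}\big).$$
This is condition A1 of DR, in the uniform form used in their proof. For $A=1,2,\dots$ let $\mathcal F_A$ consist of the finite combinations $\sum a_if_i$ of elements of the countable subset, with rational $a_i$ and $\sum|a_i|\le A$. Put $w_A=A$.

**Theorem 5.3** *If $\alpha_0=\int f_\vartheta\,d\sigma(\vartheta)$ for a finite signed measure $\sigma$, then uniformly over all designs*
$$E\|\widetilde\alpha_n-\alpha_0\|_2^2+E|\Lambda(\widetilde\alpha_n)-\Lambda(\alpha_0)|=O\Big(n^{-\frac12-\frac1{4D-2}}\Big).$$

**Proof:** Let $A>|\sigma|(\Theta)$. Sampling $\vartheta$ from the normalized measure $|\sigma|$ shows that $\alpha_0$ lies in the $L^2(\nu)$-closure of $\mathcal F_A$. All functions involved are bounded by $A$, so $\inf_{\mathcal F_A}H^2=0$.

If a bounded class has $L^2(Q)$-covering numbers at most $c_0\varepsilon^{-v}$, its convex hull has entropy $O(\varepsilon^{-2v/(v+2)})$, with a constant that does not depend on $Q$ (van der Vaart and Wellner (1996, Theorem 2.6.9)). Apply this to $\mathcal F_0\cup(-\mathcal F_0)$ with $v=2(D-1)$. Remark 2.3 c) gives $D_n(\mathcal F_A)/n=O(n^{-D/(2D-1)})$. □

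Thus the factor $(\log n)^2$ in Theorem 5.4 of DR disappears, and their Donsker condition A2 is not needed.

## Résumé

An oracle inequality for hazard regression needs no bound on the hazard or the sieves and no condition on the design. One truncated $L^2$-covering number per sieve suffices, provided the estimator may leave the sieves. For bounded sieves the localized quantity (4.6) determines the minimax risk, up to constants depending on the bound and an additive term of order $1/n$.

The estimators are theoretical constructions, and their numerical constants are large. We do not claim the same bounds for the penalized likelihood estimator. In the $\Lambda$-distance our factor in front of the approximation error depends on $M$, whereas it equals $2$ in (4.6) of DR.
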